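\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{{\rm U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Recession directions, paraboloids and the recognition of\\
hidden convexity in quadratic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common recession direction is known to make the image of a quadratic system,
enlarged by the nonnegative orthant, convex. We ask whether such directions are
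necessary, and what obstructs convexity in their absence. We assume that some
nonnegative combination of the functions is strictly convex. If the cone of
convex Lagrangians is polyhedral, as it is for simultaneously diagonalizable
Hessians, then hidden convexity holds if and only if each facet containing a
positive multiplier has a common recession direction. For convex constraints,
the worst duality gap over all right-hand sides is then either zero or
infinite. In this case, for two quadratic and any number of linear constraints,
and for arbitrary Hessians with almost all linear terms, the only obstruction
is a Lagrangian whose minimizers are mapped onto a paraboloid. We deduce that
hidden convexity can be recognized in polynomial time for diagonal systems and
for one ball with linear constraints, and that recognizing it is coNP-complete
for two ellipsoids with linear constraints.
\end{abstract}

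\section{Introduction}

Nonconvex quadratic programs are hard in general, yet some of them have an
S-lemma, no duality gap and a Lagrangian description of their global
minimizers. The usual reason is the convexity of a set in the image space. For
quadratic functions $f,g_1,\ldots,g_m$ on $\R^n$, this set is
$$
\U=\U(f,g_1,\ldots,g_m):=\{(f(x),g_1(x),\ldots,g_m(x)):x\in\R^n\}+\R^{m+1}_+ ,
$$
and its convexity is called the hidden convexity of the system.

When $m=1$, the set $\U$ is always convex \cite{TT,FO}. When $m=2$ and the
functions are homogeneous, its convexity has recently been characterized in
\cite{HN}. For the CDT (Celis--Dennis--Tapia) problem without linear
constraints, Ai and Zhang \cite{AZ} characterized strong duality at a given
right-hand side.

For arbitrary $m$, the conditions known to us are only sufficient. They include
the $Z$-matrix condition of \cite{JLL} and the dimension conditions of
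\cite{JL,BJL}. Huy, Hung, Nghi, Tuan and Tuyen \cite[Theorem~3.1]{H} proved that
$\U$ is convex if all $g_i$ are convex, $g_{i_0}$ is strictly convex, and for
some $\lambda$
\begin{description}
\item[${\rm (H_1)}$] $f+\lambda g_{i_0}$ is convex;
\item[${\rm (H_2)}$] $f+\lambda g_{i_0}$ and the functions $g_i$, $i\ne i_0$,
have a common nonzero recession direction.
\end{description}
For the trust-region problem with linear constraints, this condition was used
earlier to obtain exact relaxations by Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan
\cite{HK} and, in a dual form, by Locatelli \cite{L}. Burer and Ye \cite{BY} gave
sufficient conditions for exactness of the semidefinite relaxation of diagonal
problems, and Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} did so for problems
with a polyhedral set of convex multipliers. The necessary and sufficient
conditions in \cite{WK2} concern a different property, namely convex hull
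exactness at a fixed right-hand side.

The theorem of \cite{H} suggests the converse question:

``{\it Must hidden convexity come from recession directions, and what obstructs
it when they are missing}?''

Our answers are the following.

$\bullet$ If the cone of convex Lagrangians is polyhedral, then $\U$ is convex
exactly when a condition of type ${\rm (H_2)}$ holds on each of its facets that
contains a positive multiplier (Theorem~\ref{T1}). The theorem of \cite{H} is
one implication in the case of one such facet.

$\bullet$ For three classes of systems, $\U$ is nonconvex exactly when the
minimizers of some Lagrangian with positive multipliers are mapped onto a
paraboloid (Theorem~\ref{T2}). One class contains all CDT problems with linear
constraints. The statement is false for three convex quadratic constraints.

$\bullet$ Hidden convexity is decidable in polynomial time for diagonal systems
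and for the trust-region problem with linear constraints. With a second
ellipsoid the decision problem becomes coNP-complete (Theorem~\ref{T3}).
Hardness was known for the convexity of images of general quadratic maps
\cite{RG}; here only three functions are nonlinear.

$\bullet$ For convex constraints in the polyhedral case, a missing recession
direction makes the duality gap unbounded as the right-hand side varies
(Theorem~\ref{T4}).

The proofs combine the facial structure of $\conv\U$ with a perturbation of
multipliers. Section~2 collects the notation and three lemmas. Section~3
contains the two characterizations, with examples and comparisons. Section~4
treats the CDT problem and complexity. Section~5 deals with the S-lemma and
duality.

\section{Notation and preliminaries}

Inequalities between vectors are componentwise, and a vector $\gamma>0$ is
called positive. We write $e_i$ for the unit vectors, $\one$ for the vector of
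ones, and $\cone S$ for the convex cone generated by $S$. Let $m\ge1$ and
$$
f(x)=x^TAx+a^Tx+\alpha,\qquad g_i(x)=x^TB_ix+b_i^Tx+\beta_i,\quad i=1,\ldots,m,
$$
with symmetric matrices $A,B_i$. The $g_i$ need not be convex unless this is
stated. Put $g=(g_1,\ldots,g_m)$ and $q=(f,g)$, and number the coordinates of
$\R^{m+1}$ from $0$ to $m$. Define
$$
Q(u,v):=(u^TAv,u^TB_1v,\ldots,u^TB_mv),\qquad Lv:=(a^Tv,b_1^Tv,\ldots,b_m^Tv),
$$
and $Q(v):=Q(v,v)$. Then
\begin{equation}\label{taylor}
q(x+v)=q(x)+q'(x)v+Q(v),\qquad q'(x)v=2Q(x,v)+Lv .
\end{equation}
For $\gamma\in\R^{m+1}$, let $H(\gamma):=\gamma_0A+\sum_i\gamma_iB_i$, and let
$M(\gamma)$ be the set of minimizers of the Lagrangian $\gamma^Tq$ on $\R^n$.
Thus $\bar x\in M(\gamma)$ if and only if $H(\gamma)\succeq0$ and
$2H(\gamma)\bar x+L^T\gamma=0$, and in that case
$M(\gamma)=\bar x+\ker H(\gamma)$. The cone of convex Lagrangians is
$$
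\Gamma:=\{\gamma\in\R^{m+1}_+:H(\gamma)\succeq0\}.
$$
It is polyhedral if $A,B_1,\ldots,B_m$ are simultaneously diagonalizable by
congruence.

Throughout the paper we assume:
\begin{description}
\item[${\rm (D)}$] $H(\gamma^\circ)\succ0$ for some $\gamma^\circ\ge0$.
\end{description}
This holds if some $g_i$ is strictly convex. After a small perturbation we may
take $\gamma^\circ>0$. We write $\langle x,v\rangle_\circ:=x^TH(\gamma^\circ)v$,
with norm $\|\cdot\|_\circ$.

An affine manifold $M=\bar x+K$, where $K\neq\{0\}$ is a subspace, is called
\emph{parabolic} if there is $d\in\R^{m+1}$ such that
$$
Q(v)\in\R d\quad\text{and}\quad q'(\bar x)v\notin\R d
\qquad\text{for all }v\in K\setminus\{0\}.
$$
By polarization, this does not depend on the choice of $\bar x\in M$. We can
scale $d$ so that $Q(v)=\|v\|_\circ^2d$ on $K$. By \eqref{taylor}, $q(M)$ is then
the image of the paraboloid $\{(v,\|v\|_\circ^2):v\in K\}$ under an injective
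affine map. In particular, $q(M)$ is not convex.

\begin{lemma}\label{L1}
Let $C=\{0\}$ or $C=\R^{m+1}_+$, and put
$$
\U_C:=q(\R^n)+C,\qquad \cR_C:=\cone Q(\R^n)+C .
$$
Then $\cR_C$ is closed, $(\gamma^\circ)^Tr>0$ for all
$r\in\cR_C\setminus\{0\}$, and the sets
$$
\{(x,r)\in\R^n\times\cR_C:(\gamma^\circ)^T(q(x)+r)\le c\},\qquad c\in\R,
$$
are compact. Moreover, $\conv\U_C=q(\R^n)+\cR_C$, and both $\U_C$ and
$\conv\U_C$ are closed.
\end{lemma}

\begin{proof}
The cone $\cR_C$ is generated by the vectors $Q(v)$ with $\|v\|_\circ=1$,
together with the vectors $e_i/\gamma_i^\circ$ if $C\ne\{0\}$. These form a
compact subset of the hyperplane $(\gamma^\circ)^Tr=1$, so $\cR_C$ has a compact
base in this hyperplane. Since $(\gamma^\circ)^Tq$ is coercive, the displayed
sets are compact. It follows that $q(\R^n)+C$ and $q(\R^n)+\cR_C$ are closed.

For a convex combination $\bar x=\sum_k\theta_kx^k$, formula \eqref{taylor} gives
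$\sum_k\theta_kq(x^k)=q(\bar x)+\sum_k\theta_kQ(x^k-\bar x)$. Conversely,
$q(x)+\sum_{k=1}^sQ(v^k)$ is the average of the $2s$ points
$q(x\pm\sqrt s\,v^k)$. This proves the formula for $\conv\U_C$.
\end{proof}

The next lemma rests on the classical fact that minimal points of a convex set
can be approximated by points with positive normals \cite{ABB}. We include a
direct proof.

\begin{lemma}\label{L2}
The set $\U$ is convex if and only if $q(M(\gamma))$ is convex for every
$\gamma>0$.
\end{lemma}

\begin{proof}
For $\gamma>0$, we have
\begin{equation}\label{face}
\operatorname*{argmin}_{p\in\U}\gamma^Tp=q(M(\gamma)),\qquad
\operatorname*{argmin}_{p\in\conv\U}\gamma^Tp=\conv q(M(\gamma)).
\end{equation}
This gives the ``only if'' part. Now let $\bar p\in\conv\U\setminus\U$. As $\U$ is
closed, $\bar p+\delta\one\notin\U$ for some $\delta>0$. Hence no point
$p\le\bar p+\delta\one$ belongs to $\U$. Put
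$$
h(p):=\sum_{i=0}^m(m+1)^{(p_i-\bar p_i)/\delta}.
$$
If $h(p)\le h(\bar p)=m+1$, then $p\le\bar p+\delta\one$. By Lemma~\ref{L1}, $h$
therefore attains its minimum over $\conv\U$ at some point $p^*\notin\U$. This
point minimizes $\gamma^Tp$ over $\conv\U$ for $\gamma:=\nabla h(p^*)>0$. By
\eqref{face}, $q(M(\gamma))$ is not convex.
\end{proof}

We call $\gamma>0$ \emph{critical} if $q(M(\gamma))$ is nonconvex and
$\dim M(\gamma)$ is the least possible among positive vectors with this
property. By Lemma~\ref{L2}, a critical vector exists whenever $\U$ is not
convex. In the following lemma there is no sign restriction on $\eta$.

\begin{lemma}\label{L3}
Let $\gamma$ be critical, and let $\eta\in\R^{m+1}$ be such that $\eta^Tq$ is not
constant on $M:=M(\gamma)$. If $M'$ is the set of minimizers of $\eta^Tq$ on $M$,
then $q(M')$ is convex.
\end{lemma}

\begin{proof}
Suppose that $\bar p\in\conv q(M')\setminus q(M')$. Then $\bar p\notin\U$. Indeed,
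otherwise \eqref{face} gives $\bar p=q(x)$ with $x\in M$, and the value of
$\eta^T\bar p$ forces $x\in M'$.

For $\varepsilon>0$, let $p^\varepsilon$ minimize the strongly convex function
$$
\gamma^T(p-\bar p)+\varepsilon\big[\eta^T(p-\bar p)+\tfrac12\|p-\bar p\|^2\big]
$$
over the closed convex set $\conv\U$. The minimum is nonpositive and the first
term is nonnegative. So the bracket is nonpositive at $p^\varepsilon$, the
points $p^\varepsilon$ are bounded, and $\gamma^T(p^\varepsilon-\bar p)\to0$ as
$\varepsilon\to0$. By \eqref{face}, every cluster point $\hat p$ lies in
$\conv q(M)$, whence $\eta^T(\hat p-\bar p)\ge0$. As the bracket is nonpositive at
$\hat p$, we get $\hat p=\bar p$. Thus $p^\varepsilon\to\bar p$, and
$p^\varepsilon\notin\U$ for small $\varepsilon$.

By first-order optimality, $p^\varepsilon$ minimizes $(\gamma^\varepsilon)^Tp$
over $\conv\U$, where
$$
\gamma^\varepsilon:=\gamma+\varepsilon(\eta+p^\varepsilon-\bar p)
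=\gamma+\varepsilon\eta+o(\varepsilon).
$$
For small $\varepsilon$, this vector is positive and $q(M(\gamma^\varepsilon))$
is nonconvex.

Let $K=\ker H(\gamma)$. Since $\eta^Tq$ is nonconstant and bounded below on $M$,
there is $v\in K$ with $c:=v^TH(\eta)v>0$. On $\R v\oplus K^\perp$, the form
$H(\gamma^\varepsilon)$ has the block matrix
$$
\begin{pmatrix}
\varepsilon c+o(\varepsilon)&O(\varepsilon)\\
O(\varepsilon)&H(\gamma)|_{K^\perp}+O(\varepsilon)
\end{pmatrix}.
$$
For small $\varepsilon$, the lower diagonal block is positive definite and its
Schur complement $\varepsilon c+o(\varepsilon)$ is positive. Hence
$\ker H(\gamma^\varepsilon)$ meets $\R v\oplus K^\perp$ only at $0$, and
$\dim M(\gamma^\varepsilon)<\dim K$. This contradicts the criticality of
$\gamma$.
\end{proof}

\section{Main results}

A convex quadratic function $x^THx+c^Tx+c_0$ has the recession direction $v$ if
and only if $Hv=0$ and $c^Tv\le0$. Our first theorem asks for one such direction
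on each relevant facet of $\Gamma$.

\begin{theorem}\label{T1}
Suppose that $\Gamma$ is polyhedral. Then $\U$ is convex if and only if the
following condition holds:
\begin{description}
\item[${\rm (RD)}$] for every facet $F$ of $\Gamma$ that contains a positive
vector, there exists $v\neq0$ such that
$$
H(\gamma)v=0\quad\text{and}\quad\gamma^TLv\le0\qquad\text{for all }\gamma\in F.
$$
\end{description}
\end{theorem}

The second theorem identifies the obstruction, also for nonpolyhedral $\Gamma$.

\begin{theorem}\label{T2}
Suppose that one of the following conditions holds:
\begin{description}
\item[$(a)$] $\Gamma$ is polyhedral;
\item[$(b)$] $\dim\operatorname{span}\{B_1,\ldots,B_m\}\le2$;
\item[$(c)$] $(a,b_1,\ldots,b_m)$ lies outside a certain set of Lebesgue measure
zero, which depends only on $(A,B_1,\ldots,B_m)$.
\end{description}
Then $\U$ is nonconvex if and only if $M(\gamma)$ is parabolic for some
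$\gamma>0$. In case $(c)$, this happens if and only if $M(\gamma)$ has more than
one point for some $\gamma>0$.
\end{theorem}

Both proofs use the following proposition, which we need for both choices of
$C$.

\begin{proposition}\label{P}
Let $C=\{0\}$ or $C=\R^{m+1}_+$, and suppose that $\cR_C$ is polyhedral. Let
$d^1,\ldots,d^s$ generate those extreme rays of $\cR_C$ that are not contained
in $C$, with $(\gamma^\circ)^Td^j=1$. Put $K_j:=\{v:Q(v)\in\R d^j\}$, and consider
the systems
\begin{equation}\label{test}
v\in K_j\setminus\{0\},\qquad Lv\in\R d^j-\cR_C .
\end{equation}
\begin{description}
\item[$(i)$] Each $K_j$ is a nonzero subspace, and
$Q(x,v)=\langle x,v\rangle_\circ d^j$ for all $x\in\R^n$ and $v\in K_j$.
\item[$(ii)$] If \eqref{test} is solvable for every $j$, then $\U_C$ is convex.
\item[$(iii)$] If \eqref{test} is unsolvable for some $j$, then there is $\eta$,
with $\eta^Tc>0$ for all $c\in C\setminus\{0\}$, such that $M(\eta)$ is a
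translate of $K_j$ and is parabolic.
\end{description}
\end{proposition}

\begin{proof}
By Lemma~\ref{L1}, $\cR_C$ is pointed. Hence
$\cR_C=\cone\{d^1,\ldots,d^s\}+C$.

$(i)$ The vector $d^j$ is a sum of values of $Q$ and an element of $C$. Since it
is extreme and not in $C$, it is itself a value of $Q$. So $K_j\ne\{0\}$. By
polyhedrality, there is $\eta$ with
\begin{equation}\label{expose}
\eta^Td^j=0,\qquad \eta^Tr>0\quad\text{for all }r\in\cR_C\setminus\R_+d^j .
\end{equation}
For every such $\eta$, we have $H(\eta)\succeq0$ and $\ker H(\eta)=K_j$. In
particular, $K_j$ is a subspace.

Let $v\in K_j$ and $\zeta^Td^j=0$. For small $\varepsilon>0$, the functional
$\eta+\varepsilon\zeta$ is nonnegative on the finitely many extreme rays of
$\cR_C$. Thus $H(\eta+\varepsilon\zeta)\succeq0$ and
$v^TH(\eta+\varepsilon\zeta)v=0$, which gives $H(\zeta)v=0$. Consequently,
$\zeta^TQ(x,v)=0$ for all such $\zeta$, so $Q(x,v)$ is a multiple of $d^j$.
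Multiplying by $\gamma^\circ$ determines the coefficient.

$(ii)$ Let $v^j$ solve \eqref{test}, say $Lv^j=t_jd^j-r^j$ with $r^j\in\cR_C$. For
$j\ne k$, part $(i)$ gives $Q(v^j,v^k)\in\R d^j\cap\R d^k=\{0\}$. Hence
$w:=\sum_kv^k$ satisfies $\langle w,v^j\rangle_\circ=\|v^j\|_\circ^2>0$ for all
$j$.

Take $p\in\conv\U_C$. By Lemma~\ref{L1}, the set $X:=\{x:p-q(x)\in\cR_C\}$ is
nonempty and compact. Let $x$ maximize $\langle w,\cdot\rangle_\circ$ on $X$, and
write
$$
p-q(x)=\sum_j\sigma_jd^j+c,\qquad \sigma_j\ge0,\quad c\in C .
$$
By \eqref{taylor} and $(i)$,
$$
p-q(x+\theta v^j)=p-q(x)
-\theta\big(t_j+2\langle x,v^j\rangle_\circ+\theta\|v^j\|_\circ^2\big)d^j
+\theta r^j .
$$
If $\sigma_j>0$, then $x+\theta v^j\in X$ for small $\theta>0$, contrary to the
choice of $x$. So all $\sigma_j$ vanish, and $p=q(x)+c\in\U_C$.

$(iii)$ Consider the subspace $S:=\R d^j+LK_j$. If $td^j+Lv\in\cR_C$ with
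$v\in K_j$, then $L(-v)\in\R d^j-\cR_C$, and so $v=0$. Therefore
\begin{equation}\label{inj}
S\cap\cR_C=\R_+d^j,\qquad Lv\notin\R d^j\quad\text{for all }
v\in K_j\setminus\{0\}.
\end{equation}
Let $P$ be the convex hull of the normalized generators of all the other
extreme rays of $\cR_C$. By \eqref{inj} and the extremality of $d^j$, the
polytope $P$ is disjoint from $S$. Separation gives $\eta$ that vanishes on $S$
and is positive on $P$; we take $\eta=0$ if $P$ is empty. This $\eta$ satisfies
\eqref{expose}. Hence it is positive on $C\setminus\{0\}$, and $H(\eta)\succeq0$
has kernel $K_j$. As $L^T\eta\perp K_j$, we get $M(\eta)=\bar x+K_j$ for some
$\bar x$. Finally, $q'(\bar x)v\in Lv+\R d^j$ for $v\in K_j$ by $(i)$, so
$M(\eta)$ is parabolic by \eqref{inj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $C=\R^{m+1}_+$. The closed cone $\cR_C$ has the dual cone $\Gamma$, so it is
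polyhedral. The facets of $\Gamma$ are the sets $\Gamma\cap d^\perp$, where $d$
generates an extreme ray of $\cR_C$. If $d\in C$, the facet contains no positive
vector. The other facets $F_j:=\Gamma\cap(d^j)^\perp$ contain one, by
\eqref{expose}.

Since $F_j$ spans $(d^j)^\perp$, Proposition~\ref{P}$(i)$ shows that
$H(\gamma)v=0$ for all $\gamma\in F_j$ if and only if $v\in K_j$. By Farkas'
lemma, the dual cone of $F_j$ is $\cR_C+\R d^j$. Thus ${\rm (RD)}$ says exactly
that \eqref{test} is solvable for all $j$. If it holds, $\U$ is convex by
Proposition~\ref{P}$(ii)$. If it fails, Proposition~\ref{P}$(iii)$ gives $\eta>0$
with $M(\eta)$ parabolic, and $\U$ is nonconvex by Lemma~\ref{L2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By Lemma~\ref{L2}, a parabolic $M(\gamma)$ with $\gamma>0$ always makes $\U$
nonconvex. In case $(a)$, the converse was obtained in the preceding proof.

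\medskip\noindent
{\it Case $(b)$.} Let $\U$ be nonconvex, let $\gamma$ be critical, and write
$M=M(\gamma)=\bar x+K$. Then $K\ne\{0\}$. For $v\in K$ we have $\gamma^TQ(v)=0$, so
the zeroth coordinate of $Q(v)$ is a fixed linear combination of the others. By
$(b)$, $Q(K)$ lies in a subspace of dimension at most two.

The quadratic map $v\mapsto q(\bar x+v)$ on $K$ satisfies ${\rm (D)}$. Its cone
$\cone Q(K)$ is closed by Lemma~\ref{L1} and has dimension at most two, so it is
polyhedral. We apply Proposition~\ref{P} to this map with $C=\{0\}$. Since $q(M)$
is nonconvex, there is $\eta$ such that the set $M'$ of minimizers of $\eta^Tq$ on
$M$ is parabolic. By Lemma~\ref{L3}, $\eta^Tq$ must be constant on $M$. Hence
$M=M'$ is parabolic.

\medskip\noindent
{\it Case $(c)$.} The semialgebraic set $\Gamma\setminus\{0\}$ is a finite union
of smooth submanifolds $\Sigma$ \cite[Section~2.9]{BCR}. For each of them, the
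map
$$
\Psi:\Sigma\times\R^n\times\R^{(m+1)\times n}\to\R^n,\qquad
\Psi(\gamma,x,L)=2H(\gamma)x+L^T\gamma,
$$
is a submersion, because its derivative in $L$ is onto. By the parametric
transversality theorem \cite[Chapter~2, \S3]{GP}, for all $L$ outside a null set,
$0$ is a regular value of $\Psi(\cdot,\cdot,L)$ for every $\Sigma$. Fix such an
$L$.

Let $\gamma>0$ and $M(\gamma)=\bar x+K$ with $K\ne\{0\}$. Choose
$\Sigma\ni\gamma$, and let $T$ be its tangent space at $\gamma$. For $v\in K$, the
function $\gamma'\mapsto(\gamma')^TQ(v)$ is nonnegative on $\Sigma$ and vanishes
at $\gamma$. Hence
\begin{equation}\label{tangent}
\zeta^TQ(v)=0\qquad\text{for all }\zeta\in T,\ v\in K .
\end{equation}
By regularity, $(\zeta,u)\mapsto q'(\bar x)^T\zeta+2H(\gamma)u$ maps
$T\times\R^n$ onto $\R^n$. Projecting onto $K$, we see that
\begin{equation}\label{onto}
\text{every linear functional on $K$ has the form }
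v\mapsto\zeta^Tq'(\bar x)v\ \text{ with }\zeta\in T .
\end{equation}
It follows that $q(\bar x+K')$ is nonconvex for every nonzero subspace
$K'\subset K$. Indeed, suppose that the midpoint $q(\bar x)+Q(v)$ of the points
$q(\bar x\pm v)$ equals $q(\bar x+u)$, where $u,v\in K'$. Then \eqref{tangent} and
\eqref{onto} give $u=0$. Hence $Q(v)=0$, and $v=0$ by ${\rm (D)}$. Taking $K'=K$
and using Lemma~\ref{L2}, we find that $\U$ is nonconvex if and only if some
$M(\gamma)$ with $\gamma>0$ has more than one point.

Now let $\gamma$ be critical, and suppose that $Q(K)$ does not lie in a line
through $0$. Then, for some $\eta$, the form $H(\eta)$ is not proportional to
$H(\gamma^\circ)$ on $K$. After subtracting a multiple of $\gamma^\circ$ from
$\eta$, this form is positive semidefinite on $K$ and its kernel $K'$ satisfies
$\{0\}\ne K'\ne K$. By \eqref{tangent} and \eqref{onto}, adding an element of $T$
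to $\eta$ preserves this form and achieves $\eta^Tq'(\bar x)v=0$ on $K$. The
minimizers of $\eta^Tq$ on $M(\gamma)$ then form the set $\bar x+K'$, whose image
is nonconvex. This contradicts Lemma~\ref{L3}. So $Q(K)$ spans a line $\R d$. We
have $d\perp T$ by \eqref{tangent}, and \eqref{onto} shows that
$q'(\bar x)v\notin\R d$ for $v\in K\setminus\{0\}$. Thus $M(\gamma)$ is parabolic.
\end{proof}

\begin{remark}
The new content of Theorem~\ref{T1} is the necessity of ${\rm (RD)}$.
Sufficiency is a primal counterpart of the perturbation criteria in
\cite{BY,L,WK}, and its proof extends the step along a recession direction
used in \cite{HK,H}.

Parabolas occur in the description of nonconvex joint ranges of two quadratic
functions in \cite{FO}. A parabola on a supporting hyperplane is used as a
sufficient certificate of nonconvexity of $q(\R^n)$ in
\cite[Proposition~5.1]{DGVP}, where an argument is also outlined that it detects
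nonconvexity for generic maps. In Theorem~\ref{T2}, cases $(a)$ and $(b)$ involve
no genericity, and case $(c)$ involves none on the Hessians.
\end{remark}

We now return to ${\rm (H_1)}$ and ${\rm (H_2)}$. If $\lambda\le0$, then
${\rm (H_1)}$ makes $f$ convex, so only $\lambda>0$ is of interest. The next
result says that, once the matrices allow ${\rm (H_2)}$ to hold, this condition
is necessary.

\begin{corollary}\label{C1}
Let $B_i\succeq0$ for all $i$, $B_{i_0}\succ0$, $\lambda>0$ and
$A+\lambda B_{i_0}\succeq0$. Suppose that
$$
K:=\ker(A+\lambda B_{i_0})\cap\bigcap_{i\ne i_0}\ker B_i\neq\{0\}.
$$
Then $\U$ is convex if and only if ${\rm (H_2)}$ holds.
\end{corollary}

\begin{proof}
We have
$$
H(\gamma)=\gamma_0(A+\lambda B_{i_0})+(\gamma_{i_0}-\lambda\gamma_0)B_{i_0}
+\sum_{i\ne i_0}\gamma_iB_i .
$$
Testing on $K$ shows that $\Gamma=\{\gamma\ge0:\gamma_{i_0}\ge\lambda\gamma_0\}$.
The only facet containing a positive vector is generated by
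$e_0+\lambda e_{i_0}$ and the $e_i$ with $i\neq0,i_0$. For this facet,
${\rm (RD)}$ is ${\rm (H_2)}$.
\end{proof}

As an application, consider the trust-region problem with linear constraints,
\begin{equation}\tag{$TP$}
\inf\{x^TAx+a^Tx:\ \|x-x_0\|^2\le\rho,\ \ b_i^Tx+\beta_i\le0,\ i=2,\ldots,m\}.
\end{equation}
Let $\bar\lambda$ be the least eigenvalue of $A$. If $\bar\lambda\ge0$, all the
functions are convex, and so is $\U$. The two systems below are the sufficient
conditions ${\rm (H_3)}$ and ${\rm (H_4)}$ of \cite{H}.

\begin{corollary}\label{C2}
Consider $(TP)$ with $\bar\lambda<0$.
\begin{description}
\item[$(i)$] $\U$ is convex if and only if there is $v\ne0$ with
$$
Av=\bar\lambda v,\qquad(a+2\bar\lambda x_0)^Tv\le0,\qquad
b_i^Tv\le0,\quad i=2,\ldots,m.
$$
\item[$(ii)$] $\U$ is convex for every $a\in\R^n$ if and only if there is $v\ne0$
with $Av=\bar\lambda v$ and $b_i^Tv=0$ for $i=2,\ldots,m$.
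\end{description}
\end{corollary}

\begin{proof}
Part $(i)$ is Corollary~\ref{C1} with $\lambda=-\bar\lambda$. If $v$ is as in
$(ii)$, then $v$ or $-v$ is as in $(i)$. Conversely, for
$a=-2\bar\lambda x_0-\sum_{i\ge2}b_i$, the inequalities in $(i)$ force $b_i^Tv=0$
for all $i\geq2$.
\end{proof}

The first example shows that different facets may need different directions.

\begin{example}
Let $n=2$, $f=-2x_1^2-x_2^2+a_1x_1+a_2x_2$, and
$$
g_1=x_1^2+x_2^2,\qquad g_2=x_1^2-x_1+x_2,\qquad g_3=x_1+x_2 .
$$
Then
$\Gamma=\{\gamma\ge0:\gamma_1+\gamma_2\ge2\gamma_0,\ \gamma_1\ge\gamma_0\}$, and
two facets contain positive vectors. The Lagrangians of the first are generated
by $f+2g_1$, $f+g_1+g_2$ and $g_3$. Their common kernel is $\R e_1$, and their
slopes along $e_1$ are $a_1$, $a_1-1$ and $1$. Those of the second are generated
by $f+g_1+g_2$, $g_2$ and $g_3$, with common kernel $\R e_2$ and slopes $a_2+1$,
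$1$ and $1$. By Theorem~\ref{T1},
$$
\U\text{ is convex}\iff a_1\ge1\ \text{ and }\ a_2\ge-1 .
$$
On the other hand, ${\rm (H_1)}$ forces $\lambda\ge2$, and then
$\ker(A+\lambda B_1)\cap\ker B_2=\{0\}$. So \cite[Theorem~3.1]{H} applies for no
value of $a$.
\end{example}

The second example shows that the bound $2$ in Theorem~\ref{T2}$(b)$ is sharp,
and that the exceptional set in $(c)$ cannot be omitted.

\begin{example}\label{E2}
Let $g_1=x_1^2+x_2^2$, $g_2=x_1^2$, $g_3=(x_1+x_2)^2$ and $f=-g_1-g_2-g_3$ on
$\R^2$. Then $M(\one)=\R^2$, and $q(x)$ is an injective linear function of $xx^T$.
The midpoint of $q(e_1)$ and $q(e_2)$ corresponds to $\frac12I_2$, so it is not in
$q(\R^2)$. By Lemma~\ref{L2}, $\U$ is nonconvex. However, every nonempty
$M(\gamma)$ contains $0$, and $q'(0)=0$. Hence no $M(\gamma)$ is parabolic.
\end{example}

\section{Hidden convexity of the CDT problem and its complexity}

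In this section, we study the CDT problem with linear constraints,
\begin{equation}\tag{$CP$}
\inf\{f(x):g(x)\le0\},\qquad B_1\succ0,\quad B_2\succeq0,\quad
B_3=\cdots=B_m=0 .
\end{equation}
Sufficient conditions for this problem were given in \cite{BJL,H}.
Theorem~\ref{T2} yields an exact one. For $m=2$, it is closely related to the
criterion of \cite{AZ}.

\begin{corollary}\label{C3}
For $(CP)$, the set $\U$ is nonconvex if and only if there exist
$\lambda_1,\ldots,\lambda_m>0$, $\kappa\in\R$ and $\bar x\in\R^n$ such that, with
$H=A+\lambda_1B_1+\lambda_2B_2$:
\begin{description}
\item[$(i)$] $H\succeq0$ is singular, and $v^T(B_2-\kappa B_1)v=0$ for all
$v\in\ker H$;
\item[$(ii)$] $\nabla f(\bar x)+\sum_{i=1}^m\lambda_i\nabla g_i(\bar x)=0$;
\item[$(iii)$] the following system has only the solution $v=0$:
$$
Hv=0,\qquad(\nabla g_2(\bar x)-\kappa\nabla g_1(\bar x))^Tv=0,\qquad
b_i^Tv=0,\quad i=3,\ldots,m .
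$$
\end{description}
\end{corollary}

\begin{proof}
Let $\gamma=(1,\lambda)$. Conditions $(i)$ and $(ii)$ say that
$M(\gamma)=\bar x+\ker H$ has positive dimension and that $Q(\ker H)\subset\R d$,
where $d=(-\lambda_1-\kappa\lambda_2,1,\kappa,0,\ldots,0)$. Since $B_1\succ0$, any
line through $0$ containing $Q(\ker H)$ has this form. Both $d$ and $q'(\bar x)v$
are orthogonal to $\gamma$, so the zeroth coordinate can be ignored in testing
whether $q'(\bar x)v\in\R d$. Thus $(iii)$ is the remaining requirement for
$M(\gamma)$ to be parabolic. Now apply Theorem~\ref{T2}$(b)$.
\end{proof}

In the next theorem the data are rational, and $n$ and $m$ are part of the
input.

\begin{theorem}\label{T3}
Consider the problem of deciding whether $\U$ is convex.
\begin{description}
\item[$(a)$] It is solvable in polynomial time for systems satisfying ${\rm (D)}$
with diagonal $A,B_1,\ldots,B_m$, and for $(TP)$.
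\item[$(b)$] It is coNP-complete for $(CP)$. This remains true if
$x=(y,z)\in\R^k\times\R^k$ and
\begin{equation}\label{fixed}
f=-2y^Tz,\qquad g_1=\|y\|^2+\|z\|^2,\qquad g_2=4\|y\|^2+\|z\|^2 ,
\end{equation}
so that the input consists only of $k$ and the linear constraints.
\end{description}
\end{theorem}

We first prove an auxiliary result. Its encoding of binary variables by a
single square is a variant of a construction of Matsui \cite{M}.

\begin{proposition}\label{P2}
Given rational $k\times r$ matrices $G_0,G_1$, it is NP-hard to decide whether
\begin{equation}\label{param}
(G_0+tG_1)u>0\qquad\text{for some }t\in(0,1)\text{ and }u>0 .
\end{equation}
\end{proposition}

\begin{proof}
Take a 3SAT formula with $N$ variables and three literals in each clause. Give
the literals of the $i$th variable the values $\xi_i$ and $1-\xi_i$. Let $W$ be
the set of all $(\xi,\pi)$ such that
$$
0<\xi_i<1,\qquad \pi_{ij}>0,\qquad \pi_{ij}>\xi_i+\xi_j-1\quad(i<j),
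$$
and the values in each clause have a sum greater than $1/2$. Put $c_i=4^{-i}$,
$\delta=16^{-N}/32$, and
$$
\ell_1=\sum_ic_i\xi_i,\qquad
\ell_2=\sum_ic_i^2\xi_i+2\sum_{i<j}c_ic_j\pi_{ij}.
$$
We claim that the formula is satisfiable if and only if
$\ell_2-\ell_1^2<\delta$ at some point of $W$.

A satisfying assignment $\xi\in\{0,1\}^N$, with $\pi_{ij}=\xi_i\xi_j$, satisfies
the nonstrict versions of all the inequalities and gives $\ell_2=\ell_1^2$. The
point with all $\xi_i=1/2$ and all $\pi_{ij}=1$ belongs to $W$. A small step from
the first point towards the second produces the required point.

For the converse, let $(\xi,\pi)\in W$. A minimum of two numbers is at most any
convex combination of them. Using the weights $1-\xi_i$ and $\xi_i$, we obtain
$$
\xi_i\xi_j-\pi_{ij}\le\min\{\xi_i\xi_j,\,(1-\xi_i)(1-\xi_j)\}\le\xi_i(1-\xi_i).
$$
Since $\sum_{j>i}c_j\le c_i/3$, it follows that
$$
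\ell_2-\ell_1^2
=\sum_ic_i^2\xi_i(1-\xi_i)-2\sum_{i<j}c_ic_j(\xi_i\xi_j-\pi_{ij})
\ge\frac13\sum_ic_i^2\xi_i(1-\xi_i).
$$
If the formula is unsatisfiable, a binary vector nearest to $\xi$ violates some
clause. At $\xi$, all three values in that clause are at most $1/2$, and one of
them exceeds $1/6$. Hence $\xi_i(1-\xi_i)>5/36$ for some $i$, and
$\ell_2-\ell_1^2>\frac5{108}16^{-N}>\delta$. The claim is proved.

On $W$ we have $0<\ell_1<1$. So $\ell_2-\ell_1^2<\delta$ if and only if
$$
\ell_1>t\quad\text{and}\quad\ell_2<\delta+t\ell_1\qquad\text{for some }t\in(0,1).
$$
Homogenize these two inequalities and those defining $W$ with a variable
$\tau>0$. The result is a system \eqref{param} in $u=(\tau,\xi,\pi)$, which can be
written down in polynomial time.
\end{proof}

We also use two published results. Linear programs with real algebraic
coefficients are solvable in time polynomial in their size and in the degree of
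a number field containing the coefficients \cite{B}. Solvability of a system of
rational polynomial equations and inequalities, strict or not, in a fixed
number of real variables is decidable in time polynomial in the number,
degrees and bit sizes of the polynomials \cite{Re}.

\begin{proof}[Proof of Theorem~\ref{T3}]
$(a)$ In the diagonal case, $Q(v)=\sum_lv_l^2Q(e_l)$. So, for $C=\R_+^{m+1}$, the
cone $\cR_C$ is generated by $Q(e_1),\ldots,Q(e_n)$ and the unit vectors, and
its extreme rays are found by linear programming. By extremality, $K_j$ is
spanned by those $e_l$ for which $Q(e_l)\in\R d^j$. In \eqref{test}, the scaling of
$d^j$ is irrelevant, and $v\ne0$ can be replaced by $v_l=\pm1$ for one of these
$l$. Thus ${\rm (RD)}$ is decided by at most $2n$ linear feasibility problems.
For $(TP)$ with $\bar\lambda<0$, Corollary~\ref{C2}$(i)$ leads in the same way to
$2n$ linear feasibility problems over $\mathbb Q(\bar\lambda)$, a field of degree
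at most $n$.

\medskip\noindent
$(b)$ {\it Hardness.} Given $G_0,G_1$, take the functions \eqref{fixed}. Let
$g_3,\ldots,g_m$ be the $r$ components of $G_0^Ty+G_1^T(z-y)$, followed by the $k$
components of $-y$. Up to scaling, a positive multiplier has the form
$\gamma=(1,\lambda_1,\lambda_2,u,\nu)$, and
$$
\gamma^Tq=(\lambda_1+4\lambda_2)\|y\|^2-2y^Tz+(\lambda_1+\lambda_2)\|z\|^2
+y^TG_0u+(z-y)^TG_1u-y^T\nu .
$$
The matrix $H(\gamma)$ is singular if and only if $\lambda_1+4\lambda_2=s$ and
$\lambda_1+\lambda_2=1/s$ for some $s>0$. This means that
$\lambda_1=(4/s-s)/3$ and $\lambda_2=(s-1/s)/3$, and both are positive exactly
when $t:=s-1\in(0,1)$. The quadratic part is then $\|z-sy\|^2/s$. On its kernel
$K=\{(y,sy):y\in\R^k\}$, the linear part equals $y^T((G_0+tG_1)u-\nu)$. Hence
$M(\gamma)$ has more than one point if and only if $\lambda_1,\lambda_2$ are as
above and $(G_0+tG_1)u=\nu$.

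If \eqref{param} fails, no such $\gamma>0$ exists, and $\U$ is convex by
Lemma~\ref{L2}. If \eqref{param} holds, such a $\gamma$ exists. For
$v=(y,sy)\ne0$ we have
$$
Q(v)=\|y\|^2(-2s,\,1+s^2,\,4+s^2,\,0,\ldots,0),
$$
while the last $k$ components of $q'(\bar x)v$ form the vector $-y\neq0$. So
$M(\gamma)$ is parabolic and $\U$ is nonconvex. By Proposition~\ref{P2}, deciding
nonconvexity is NP-hard.

\medskip\noindent
{\it Membership.} We show that the condition in Corollary~\ref{C3} is in NP. Put
$\theta=(\lambda_1,\lambda_2,\kappa)$. For $J\subsetneq\{1,\ldots,n\}$, let $Z$ be
the matrix whose row blocks indexed by $J$ and $J^c$ are
$-\operatorname{adj}(H_{JJ})H_{JJ^c}$ and $\det(H_{JJ})I$; for $J=\emptyset$, let
$Z=I$. Condition $(i)$ holds if and only if, for some $J$, the leading principal
minors of $H_{JJ}$ are positive, $HZ=0$, and $Z^T(B_2-\kappa B_1)Z=0$.

Condition $(iii)$ holds if and only if $\sigma\Delta>0$ for some $n\times n$
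minor $\Delta$ of its coefficient matrix and some sign $\sigma$. Only one row of
that matrix depends on $\bar x$, and it does so affinely. Thus, for fixed
$\theta$, condition $(ii)$ and the inequalities $\sigma\Delta>0$ and
$\lambda_3,\ldots,\lambda_m>0$ form a linear system in
$(\bar x,\lambda_3,\ldots,\lambda_m)$. Homogenize it with a variable $\tau>0$ and
replace each ``$>0$'' by ``$\ge1$''. This preserves solvability and gives a
system $E(\theta)w\ge e$, where the entries of $E$ are polynomials in $\theta$.

If this system is solvable, a minimal face of its solution set contains a basic
solution. That is, for some nonsingular square submatrix $E_{TS}(\theta)$, the
vector with $w_S=E_{TS}(\theta)^{-1}e_T$ and all other components zero is a
solution.

The certificate consists of $J$, the rows of $\Delta$, the sign $\sigma$, the
sets $T,S$ and the sign of $\det E_{TS}$. Given the certificate, Cramer's rule
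turns all the requirements, including $\lambda_1,\lambda_2>0$, into polynomially
many sign conditions on polynomials in $\theta\in\R^3$. These polynomials are
built from determinants of polynomial matrices in three variables. They have
polynomially bounded degrees and bit sizes, and are computed in polynomial
time by interpolation. By \cite{Re}, the existence of $\theta$ can be checked in
polynomial time.
\end{proof}

\section{S-lemma, global optimality and strong duality}

In this section, $g_1,\ldots,g_m$ are convex. Let $\Omega$ be the set of all
$\omega\in\R^m$ such that $g(x)<\omega$ for some $x$. For $\omega\in\Omega$, consider
\begin{equation}\tag{$P_\omega$}
\varphi(\omega):=\min\{f(x):g(x)\le\omega\},
\end{equation}
where the minimum is attained by ${\rm (D)}$, and the dual value
$$
\psi(\omega):=\sup_{\lambda\ge0}\ \inf_{x\in\R^n}
\{f(x)+\lambda^T(g(x)-\omega)\}.
$$
Part $(a)$ of the next theorem is standard. Part $(b)$ shows that, in the
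polyhedral case, the failure of hidden convexity is never uniformly small.

\begin{theorem}\label{T4}
Consider the following statements:
\begin{description}
\item[$(i)$] $\U$ is convex;
\item[$(ii)$] {\rm [S-lemma]} for all $\omega\in\Omega$ and $t\le\varphi(\omega)$,
there is $\lambda\ge0$ with $f+\lambda^T(g-\omega)\ge t$ on $\R^n$;
\item[$(iii)$] {\rm [Global optimality]} for all $\omega\in\Omega$, every solution
$\bar x$ of $(P_\omega)$ admits $\lambda\ge0$ with
$\nabla(f+\lambda^Tg)(\bar x)=0$, $\lambda^T(g(\bar x)-\omega)=0$ and
$H(1,\lambda)\succeq0$;
\item[$(iv)$] {\rm [Strong duality]} $\varphi=\psi$ on $\Omega$;
\item[$(v)$] {\rm [Bounded gap]}
$\sup_{\omega\in\Omega}(\varphi(\omega)-\psi(\omega))<\infty$.
\end{description}
Then:
\begin{description}
\item[$(a)$] the statements $(i)$--$(iv)$ are equivalent;
\item[$(b)$] if $\Gamma$ is polyhedral, each of $(i)$--$(v)$ is equivalent to
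${\rm (RD)}$.
\end{description}
\end{theorem}

\begin{proof}
$(a)$ Let $\omega\in\Omega$. The convex problem
$\min\{p_0:p\in\conv\U,\ (p_1,\ldots,p_m)\le\omega\}$ satisfies Slater's
condition, has a solution by Lemma~\ref{L1}, and has the same dual function as
$(P_\omega)$. By \cite[Theorem~28.2]{Ro}, the supremum defining $\psi(\omega)$ is
attained and
\begin{equation}\label{values}
\psi(\omega)=\min\{t:(t,\omega)\in\conv\U\},\qquad\text{while}\qquad
\varphi(\omega)=\min\{t:(t,\omega)\in\U\}.
\end{equation}
Dual attainment gives $(ii)\Leftrightarrow(iv)$. The conditions in $(iii)$ say
that $(\bar x,\lambda)$ is a saddle point of the Lagrangian, so
$(iii)\Leftrightarrow(iv)$. By \eqref{values}, $(i)$ implies $(iv)$.

Assume $(iv)$, and let $(t,\omega)\in\conv\U$. As $g$ is convex,
$\omega+\varepsilon\one\in\Omega$ for every $\varepsilon>0$. By \eqref{values},
$(t,\omega+\varepsilon\one)\in\U$. Since $\U$ is closed, $(t,\omega)\in\U$.

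$(b)$ In view of $(a)$ and Theorem~\ref{T1}, it remains to show that $(v)$ fails
if ${\rm (RD)}$ fails. In that case Proposition~\ref{P}$(iii)$ gives $\gamma>0$,
$d=d^j$ and $K=K_j$ with $M(\gamma)=\bar x+K$. Moreover, $\gamma^Td=0$ and
\eqref{inj} holds. Fix $c>0$. We claim that
$$
p(t):=q(\bar x)+td+c\one\notin\U\qquad\text{for some }t\ge0 .
$$
Otherwise, for each $t\ge0$ we can write $p(t)=q(\bar x+u^t+v^t)+s^t$ with
$u^t\in K^\perp$, $v^t\in K$ and $s^t\ge0$. Multiplying by $\gamma$ gives
$$
(u^t)^TH(\gamma)u^t+\gamma^Ts^t=c\,\gamma^T\one ,
$$
so $u^t$ and $s^t$ are bounded. By Proposition~\ref{P}$(i)$,
$$
Lv^t\in q(\bar x)+c\one-s^t-q(\bar x+u^t)+\R d .
$$
By \eqref{inj}, $L$ induces an injective map from $K$ to $\R^{m+1}/\R d$. Hence
$v^t$ is bounded too. Then $p(t)$ is bounded, which is absurd.

Take $t$ as in the claim and write $p(t)=(p_0,\omega)$. Since $d$ is a value of
$Q$ and $B_i\succeq0$, we have $d_i\ge0$ for $i\ge1$. Thus $g(\bar x)<\omega$ and
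$\omega\in\Omega$. By Lemma~\ref{L1}, $(p_0-c,\omega)\in\conv\U$. Now
\eqref{values} gives $\psi(\omega)\le p_0-c$ and $\varphi(\omega)>p_0$. As $c$ was
arbitrary, $(v)$ fails.
\end{proof}

The last example shows that polyhedrality is needed in part $(b)$.

\begin{example}
Let $f=-2x_1x_2+2x_1-2x_2$, $g_1=x_1^2$ and $g_2=x_2^2$. Then
$M(\one)=\{x:x_2=x_1+1\}$. For $\bar x=(0,1)$ and $v=(1,1)$, we have
$Q(v)=(-2,1,1)$ and $q'(\bar x)v=(-2,0,2)$. So $M(\one)$ is parabolic and $\U$ is
nonconvex.

Let $\omega=(r^2,s^2)$ with $r\ge s>0$; the case $r<s$ follows from the symmetry
$(x_1,x_2)\mapsto(-x_2,-x_1)$. Put $\lambda_1=s/r+(r-s)/r^2$, $\lambda_2=r/s$ and
$w=x_1/r-x_2/s$. Then
$$
f+\lambda^T(g-\omega)=rsw^2+2sw+(r-s)\Big(\frac{x_1}r+1\Big)^2+f(-r,-s)
\ge f(-r,-s)-\frac sr .
$$
Since $(-r,-s)$ is feasible, $\varphi-\psi\le1$ on $\Omega$.
\end{example}

\section{Conclusions}

When the cone of convex Lagrangians is polyhedral, recession directions
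account for all hidden convexity. For convex constraints, the absence of one
such direction makes the duality gap unbounded. Paraboloids are the only
obstruction for these systems, for systems with two quadratic and any number
of linear constraints, and for almost all linear terms. Hidden convexity is
recognizable in polynomial time for diagonal systems and for $(TP)$, while the
same task is coNP-complete for $(CP)$. Thus, unless ${\rm P}={\rm NP}$, no
condition that can be checked in polynomial time characterizes it for the CDT
problem with linear constraints. With three or more independent constraint
Hessians and exceptional linear terms, other obstructions occur
(Example~\ref{E2}), and we have not classified them.

\end{document}
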